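# Selecting the Right Blockmodel Can Return the Wrong Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhadra, Tang and Sengupta (2025) use two tests to choose among the stochastic, degree-corrected and popularity-adjusted blockmodels (SBM, DCBM, PABM). They then report the minimizer of the chosen model's spectral loss. We determine how close to the DCBM this design can work. We assume a fixed number of communities of linear size, edge probabilities of a common order and bounded away from one, and expected degrees of order $\delta\ge n^{c}$. The network is a PABM whose popularities differ from those of a well-conditioned DCBM by a relative amount $\epsilon\to0$.

If $\epsilon^2=O(\delta^{-1/2})$, the global minimizer of the PABM loss mislabels a constant fraction of the nodes, while the DCBM loss labels every node correctly. For nondegenerate perturbations, the error of the PABM loss is $\exp\{-\Theta(1+\epsilon^4\delta)\}$ until $\epsilon^4\delta$ reaches order $\log n$. Hence, whichever tests are used, the design needs $\epsilon^2\gtrsim\sqrt{(\log n)/\delta}$ to return both the right model and the right partition, and this order suffices. Selection alone needs only $\epsilon^2\gg1/\delta$. In a dense example with many unequal communities, correct selection leads to an error above 99%.

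The main tool is a theorem on the leading noise eigenvectors of low-rank random graphs in this density range: their rescaled rows place a positive fraction of the nodes in every fixed ball.

## 1 Introduction

The SBM, the DCBM (Karrer and Newman, 2011) and the PABM (Sengupta and Chen, 2018) are nested models for networks with $K$ communities. The edge probability matrix has rank at most $K$ under the first two and at most $K^2$ under the third. Noroozi, Rimal and Pensky (2021) introduced subspace clustering for the PABM. Koo, Tang and Trosset (2023) showed that its communities occupy orthogonal subspaces of the spectral embedding. Yuan et al. (2025) proved exact recovery for a refined spectral method when the rank is $K^2$. Dreveton et al. (2025) characterized the optimal error rate for popularities that do not scale with $n$.

Bhadra, Tang and Sengupta (2025), henceforth BTS, combine model selection with clustering. They attach a loss $Q_1$, $Q_2$ or $Q_3$ to each model, test with the minimum of the loss, and label with its minimizer. The null scale of their test statistics is $1/\delta$, so very small departures from the DCBM are detected. Their recovery theorem for $Q_3$, however, requires all $K^2$ eigenvalues to have order $\delta$. This fails near a DCBM, and the tests therefore send networks to $Q_3$ that the theorem does not cover.

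We show that the recovery theorem cannot be extended to cover them. Let $\epsilon$ be the relative size of the departure from a DCBM. Under Assumptions C1–C3 below, with critical values of order $1/\delta$, the workflow behaves as follows.

| Size of the departure | Selected model | Fraction mislabeled |
|---|---|---|
| $\delta^{-1}\ll\epsilon^2\lesssim\delta^{-1/2}$ | PABM (correct) | bounded away from $0$ |
| $\delta^{-1/2}\ll\epsilon^2\le c\sqrt{(\log n)/\delta}$ | PABM (correct) | $\exp\{-\Theta(\epsilon^4\delta)\}$ |
| $C\sqrt{(\log n)/\delta}\le\epsilon^2\ll1$ | PABM (correct) | $0$ |

In all three ranges, the rejected DCBM would have given exact recovery. The failure occurs around every DCBM in our class, and a better test cannot remove it. Nonuniform behavior after model selection is well known (Leeb and Pötscher, 2005). There the harm usually comes from choosing too small a model, whereas here it comes from choosing the true one.

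The first range is the difficult one. In it, $K^2-K$ coordinates of the embedding come from eigenvalues at the noise level, and no eigengap is available. Gaussian limits for such eigenvectors are known for generalized Wigner matrices (Knowles and Yin, 2013; Bourgade and Yau, 2017) and sparse Erdős–Rényi graphs (He, Huang and Wang, 2025). Backhausz and Szegedy (2019) obtain a Gaussian limit, possibly degenerate, for almost eigenvectors of random regular graphs. Rudelson and Vershynin (2016) bound eigenvector mass from below. Taing and Levin (2026) study how surplus eigenvectors affect the estimation of latent positions.

We need a joint statement about several eigenvectors of a sparse matrix with unequal variances and a large low-rank mean. We know of no such result, and Theorem 3.1 supplies one by a cavity argument that needs no local law.

Section 2 describes the procedures and models. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the supplementary material.

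*Notations, models, and setup:* The adjacency matrix $A$ is symmetric with zero diagonal, and $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ independently for $i<j$. The number $K\ge2$ is fixed. Node $i$ has label $\tau_i$, and $\mathcal G_k=\{i:\tau_i=k\}$ has size $n_k$. A PABM has $P_{ij}=\lambda_{i\tau_j}\lambda_{j\tau_i}$, a DCBM has $P_{ij}=\theta_i\Omega_{\tau_i\tau_j}\theta_j$, and an SBM is a DCBM with $\theta\equiv1$. These formulas also define the diagonal of $P$.

The eigenvalues $d_1,d_2,\dots$ of $P$ and $\hat d_1,\hat d_2,\dots$ of $A$ are ordered by decreasing magnitude. For $t\in[K]^n$, $\mathrm{err}(t)$ is the fraction of mislabeled nodes, minimized over permutations of the labels. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Methodology

### 2.1 Objective functions

For a matrix $V$ with $n$ rows and a labeling $t$, let $V^{(k)}$ collect the rows with $t_i=k$. The losses of BTS are
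$$Q_j(t;V)=\sum_{k=1}^K\min_{M\in\mathcal M_j}\|V^{(k)}-M\|_F^2,\qquad j=1,2,3 .$$
Here $\mathcal M_1$ consists of the matrices with identical rows, $\mathcal M_2$ of those with rank at most one, and $\mathcal M_3$ of those with rank at most $K$.

Let $\hat V$ and $\hat U$ contain the leading $K$ and $K^2$ eigenvectors of $A$, respectively. Unless stated otherwise, $Q_1$ and $Q_2$ are evaluated at $\hat V$, and $Q_3$ at $\hat U$. We have $Q_1\ge Q_2$. Each $Q_j(t;\cdot)^{1/2}$ is the distance to a set, so it is 1-Lipschitz in Frobenius norm. It is also unchanged when all rows undergo the same orthogonal transformation.

### 2.2 Model selection

The *BTS workflow* selects the SBM unless $\min Q_1$ exceeds a critical value. In that case it selects the DCBM, unless $\min Q_2$ exceeds a second critical value, and then it selects the PABM. It returns a minimizer of the selected loss.

In the *bootstrap version*, each test is calibrated at a fixed level by sampling from the null model fitted with the minimizing labels. We use the standard fits. For the SBM these are block averages. For the DCBM we take $\hat P_{ij}=\deg_i\deg_jN_{t_it_j}/(N_{t_i+}N_{t_j+})$, where $N_{k\ell}$ is a block sum of $A$ and $N_{k+}=\sum_\ell N_{k\ell}$.

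More generally, a *unified procedure* selects a model by any rule whatever and returns a minimizer of that model's loss.

### 2.3 Popularity-adjusted models near a DCBM

We use the following assumptions.

**C1.** For some $\rho=\rho_n\le1$, we have $c\rho\le P_{ij}\le(1-c)\rho$ for all $i,j$, and $\delta:=n\rho\ge n^c$.

**C2.** Every $n_k\ge cn$, and $P$ is a PABM with
$$\lambda_{ik}=\theta_i\,\Omega_{\tau_ik}^{1/2}\,(1+\epsilon\,\xi_{ik}),\qquad|\xi_{ik}|\le1,\qquad0\le\epsilon=\epsilon_n\to0 .$$
Here $c\le\theta_i\le1$, and $\Omega$ is symmetric with entries in $[c\rho,\rho]$ and $\sigma_{\min}(\Omega)\ge c\rho$.

**C3.** We have $\epsilon>0$. For every $k$, every $\mathcal S\subseteq\mathcal G_k$ with $|\mathcal S|\ge n_k/K$, every unit vector $a\perp\mathbf 1_K$ and every $b\in\mathbb R$,
$$\sum_{i\in\mathcal S}(a^\top\xi_i-b)^2\ge cn .$$

Setting $\epsilon=0$ in C2 gives a DCBM, which we denote by $P^0$. Assumption C3 is the analogue, for the perturbation, of Assumption B4 of BTS. It holds w.h.p. when the $\xi_{ik}$ are independent and uniform on $[-1,1]$, by the uniform law of large numbers over slabs.

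## 3 Theoretical results

We begin with the eigenvector result, which needs no community structure.

**Theorem 3.1.** *Let $P$ satisfy C1 and have rank at most a fixed $r$. Fix $p\ge0$ and $m\ge1$, and suppose that $|d_{p+1}|=O(\sqrt\delta)$. Let $y_i\in\mathbb R^m$ be $\sqrt n$ times the $i$th row of the eigenvectors $p+1,\dots,p+m$ of $A$. Let $\mathcal S$ be a deterministic set with $|\mathcal S|\asymp n$. Then for every open ball $\mathcal O\subset\mathbb R^m$ there is $c_{\mathcal O}>0$ such that w.h.p.*
$$\#\{i\in\mathcal S:y_i\in\mathcal O\}\ge c_{\mathcal O}\,n .$$

### 3.1 Eigenvalues at the noise level

Under C2 we have $|d_{K+1}|=O(\epsilon^2\delta)$ (Lemma A5). Theorem 3.1 therefore applies to the last $K^2-K$ columns of $\hat U$ whenever $\epsilon^2=O(\delta^{-1/2})$. Sorting nodes by these columns then lowers the loss, even at the expense of the communities.

**Theorem 3.2.** *Assume C1–C2 and $\epsilon^2=O(\delta^{-1/2})$. There is $c_1>0$ such that w.h.p. every labeling $t$ with $Q_3(t)\le\min Q_3+c_1$ has $\mathrm{err}(t)\ge c_1$.*

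The case $\epsilon=0$ is included. Thus the loss of the largest model is inconsistent on every SBM and DCBM in our class.

The next example shows that the error can be nearly total. It also shows that the usual scaling of eigenvectors by square roots of eigenvalues does not cure the problem.

**Theorem 3.3.** *For every $e>0$, the following holds for all sufficiently large fixed $K$. In C2 take $\rho=1$, $\theta\equiv1$, $\Omega_{kk}=3/4$ and $\Omega_{k\ell}=1/4$ for $k\ne\ell$. Let $n_1/n\to1-1/K$ and $\epsilon^2=o(n^{-1/2})$. Fix $\gamma\in[0,1/2]$. Then w.h.p. every minimizer of $Q_3\big(\,\cdot\,;\hat U\operatorname{diag}(|\hat d_1|^\gamma,\dots,|\hat d_{K^2}|^\gamma)\big)$ has error at least $1-e$.*

### 3.2 Eigenvalues above the noise level

Now let $P=UDU^\top$ be any PABM of rank $K^2$. The rows $U_i$ with $i\in\mathcal G_k$ span a $K$-dimensional subspace, and these subspaces are mutually orthogonal (Koo et al., 2023). Let $\Gamma_k$ be the projection onto the $k$th subspace.

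**C4.** We have $c\le\sqrt n\|U_i\|\le C$ for all $i$. Moreover, $\sum_{i\in\mathcal S}U_iU_i^\top\succeq c\,\Gamma_k$ whenever $\mathcal S\subseteq\mathcal G_k$ and $|\mathcal S|\ge n_k/K$.

Assumptions B1, B3 and B4 of BTS imply C4, but C4 places no restriction on the eigenvalues. Assumptions C1–C3 also imply C4, together with $|d_{K^2}|\asymp\epsilon^2\delta$ (Lemma A5).

**Theorem 3.4.** *Let $P$ be a PABM of rank $K^2$ satisfying C1 and C4, and suppose that $s:=|d_{K^2}|/\sqrt\delta\to\infty$. There are $c_2,c_3,C_2>0$ such that w.h.p. every minimizer $\hat\tau$ of $Q_3$ satisfies:*

*(a) $\mathrm{err}(\hat\tau)\le e^{-c_2s^2}$. In particular, recovery is exact if $c_2s^2>\log n$.*

*(b) $\mathrm{err}(\hat\tau)\ge e^{-C_2s^2}$, provided that $s^2\le c_3\log n$.*

**Remark 3.1.** Theorem 3.5 of BTS assumes $|d_{K^2}|\gtrsim\delta$. Within C1 and C4, this can be lowered to $|d_{K^2}|\ge C\sqrt{\delta\log n}$ and no further. Part (b) holds for each model separately, so the obstruction is not confined to a worst case.

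### 3.3 Simultaneous selection and recovery

**Theorem 3.5.** *Assume C1–C2, and for parts (b) and (c) also C3.*

*(a) W.h.p. every minimizer of $Q_2$ recovers $\tau$ exactly.*

*(b) Let $\epsilon^2\delta\to\infty$. The BTS workflow selects the PABM w.h.p. if its critical values are $o_P(\epsilon^2)$, and in particular if they are $O_P(1/\delta)$. So does the bootstrap version, provided that*
$$\sum_{k=1}^K\frac{\sum_{i\in\mathcal G_k}(\theta_i-\bar\theta_k)^2}{\sum_{i\in\mathcal G_k}\theta_i^2}\le1-c,\tag{1}$$
*where $\bar\theta_k$ is the mean of $\theta$ on $\mathcal G_k$.*

*(c) There are $c_4,C_4>0$ with the following property. If $\epsilon^2\le c_4\sqrt{(\log n)/\delta}$, then every unified procedure satisfies*
$$\mathbb P(\text{the PABM is selected and the labels are exact})\to0 .$$
*If $\epsilon^2\ge C_4\sqrt{(\log n)/\delta}$, this probability tends to one for the workflows in (b).*

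Condition (1) holds when $P^0$ is an SBM. So in the example of Theorem 3.3, with C3 and $n^{-1}\ll\epsilon^2\ll n^{-1/2}$, the bootstrap workflow computes the exact partition at its second step. It then correctly rejects the DCBM and returns labels with error at least $1-e$.

**Remark 3.2.** Separating the two tasks removes the failure in this setting. Keep the tests for choosing the model. Report the minimizer of $Q_3$ if $|\hat d_{K^2}|\ge\hat\delta^{3/4}$, where $\hat\delta$ is the average degree, and the minimizer of $Q_2$ otherwise. W.h.p. $\hat\delta\asymp\delta$ and $|\hat d_{K^2}|=|d_{K^2}|+O(\sqrt\delta)$. Theorems 3.4(a) and 3.5(a) therefore give exact recovery throughout C1–C3. They also give it under C1 and C4 when $|d_{K^2}|\asymp\delta$.

## 4 Discussion

Tying the labels to the selected loss raises the required value of $\epsilon^2$ from at most about $1/\delta$ to order $\sqrt{(\log n)/\delta}$. This is a limit of the unified design rather than an information-theoretic one, as Remark 3.2 shows.

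Like the theory of BTS, our results concern minimizers of the losses, and we do not analyze their greedy algorithm. Assumption C1 is stronger than their sparsity condition $\delta\gg\log n$. The proof of Theorem 3.1 needs polynomial degrees so that eigenvector entries occupy a bounded number of scales. We leave subpolynomial degrees open, as well as the best constants in Theorem 3.5(c).

# Supplementary material

## A1 Preliminary lemmas

Assumption C1 is in force throughout. The columns of $U$ form an orthonormal basis of the range of $P$, whose rank is at most a fixed $r$.

Put $W=(A-P)/\sqrt\delta$. Its entries are bounded by $\delta^{-1/2}$, and its diagonal is deterministic. Above the diagonal the entries are independent and centered, with variances $\sigma_{ij}^2\in[c_0/n,1/n]$. By Theorem 5.2 of Lei and Rinaldo (2015), there is $C_0\ge1$ such that, for each deterministic $R\subseteq[n]$ with $|R|\asymp n$,
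$$\|W_{RR}\|\le C_0\sqrt{|R|/n}\quad\text{w.h.p.}\tag{A1}$$

We also use the norm universality theorem of Brailovskaya and van Handel (2024), combined with Gaussian concentration. Let $X$ be a sum of independent centered symmetric $N\times N$ matrices, each of norm at most $b$. Let $X^g$ be centered Gaussian with the same covariance. Put $v^2=\|\mathbb EX^2\|$ and $v_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E(x^\top Xy)^2$. Then, with probability at least $1-2Ne^{-t}$,
$$\|X\|\le\mathbb E\|X^g\|+C\big(v_*t^{1/2}+b^{1/3}v^{2/3}t^{2/3}+bt\big).\tag{A2}$$

**Lemma A1.** *Let $R,R'$ be disjoint, and let $M$ be deterministic with $|R'|$ rows and at most $n$ columns. With probability $1-o(1)$,*
$$\|W_{RR'}M\|\le\big(\sqrt{|R|/n}+o(1)\big)\|M\|+n^{-1/2}\|M\|_F .$$
*Both $o(1)$ terms are uniform in $R,R',M$.*

*Proof.* Apply (A2) to the symmetric dilation of $W_{RR'}M$ with $t=\log^2n$. We have $b\le\|M\|/\sqrt\delta$, $v\le\|M\|$ and $v_*\le2\|M\|/\sqrt n$, so the last term is $o(\|M\|)$. By Jensen's inequality, raising all Gaussian variances to $1/n$ can only increase $\mathbb E\|X^g\|$. Chevet's inequality then bounds it by $(\sqrt{|R|}\,\|M\|+\|M\|_F)/\sqrt n$. ∎

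The next lemma says that $W$ moves part of a sparse vector off its support. Treating sparse vectors scale by scale is a familiar device in invertibility problems (Basak and Rudelson, 2017). Put $a_j=\delta^{j/4}(\log n)/\sqrt n$.

**Lemma A2.** *Fix $j\ge0$, $b\in(0,1]$ and $C_1$. W.h.p., $\|(Wx+Uf)_{S^c}\|^2\ge cb$ simultaneously for all $S,x,f$ such that $|S|\le a_j^{-2}$, $x$ vanishes off $S$, $\|x\|\le1$, $\|f\|\le C_1$, and $\sum_{l:|x_l|\le a_{j+1}}x_l^2\ge b$.*

*Proof.* We may assume $a_j\le1$, since otherwise there is no such triple. Fix a triple and put $t=\min(n,\delta/a_{j+1}^2)$. The variables $X_i=(Wx+Uf)_i$, $i\notin S$, are independent, and there are at least $n/2$ of them.

If $|ux_l|\le\sqrt\delta$, the characteristic function of $W_{il}x_l$ at $u$ has modulus at most $\exp(-\sigma_{il}^2u^2x_l^2/3)$. So for $|u|\le\sqrt t$, the characteristic function $\phi_i$ of $X_i$ satisfies $|\phi_i(u)|\le\exp(-c_0u^2b/3n)$. With $g$ standard normal, and since $tb\le n$,
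$$\mathbb Ee^{-tX_i^2/2}=\mathbb E\phi_i(\sqrt t\,g)\le1-c'tb/n .$$
Markov's inequality gives $\mathbb P(\sum_{i\notin S}X_i^2\le c'b/2)\le e^{-c'tb/4}$.

For each $S$, take a $1/n$-net within the set of admissible pairs $(x,f)$. These nets have at most $\exp(Ca_j^{-2}\log n)$ points in total. Since $a_j^{-2}\le n/\log^2n$ and $\delta/a_{j+1}^2=\sqrt\delta\,a_j^{-2}$, this number is $e^{o(t)}$. A union bound and $\|W\|\le C_0$ complete the proof. ∎

**Lemma A3.** *Let $x$ be deterministic with $\|x\|_\infty\le1$, and put $\chi_i(x)=\sum_{k\ge1}(4C_0)^{-k}|(W^kx)_i|$. Then for all $u\ge0$,*
$$\mathbb P\big(\chi_i(x)>u,\ \|W\|\le C_0\big)\le C\exp\{-c\min(u^2,\log^2n)\}.$$

*Proof.* Let $4\le q\le\log^2n$. Let $m_k$ be the largest $L^q$ norm of $C_0^{-k}(W_{SS}^kx_S)_i\mathbf 1\{\|W_{SS}\|\le C_0\}$ over $i\in S\subseteq[n]$. Write $W^{(i)}$ for $W$ without row and column $i$. Splitting walks at their last visit to $i$ gives
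$$(W^kx)_i=(W^k)_{ii}x_i+\sum_{l<k}(W^{k-1-l})_{ii}\sum_{j\ne i}W_{ij}\big((W^{(i)})^lx\big)_j .$$
The same identity holds in every principal submatrix.

For independent centered $X_j$, Rosenthal's inequality (Pinelis, 1994) states that
$$\Big\|\sum_jX_j\Big\|_q\le C\sqrt q\Big(\sum_j\mathbb EX_j^2\Big)^{1/2}+Cq\Big(\sum_j\mathbb E|X_j|^q\Big)^{1/q}.$$
Apply it to the inner sum conditionally on $W^{(i)}$, using $\|W^{(i)}\|\le\|W\|$ and $\mathbb E|W_{ij}|^q\le\rho\delta^{-q/2}$. This yields
$$m_k\le1+Ck\sqrt q+Cq\,\delta^{1/q-1/2}\sum_{l<k}m_l .$$
The last coefficient is $o(1)$, so $m_k\le C'2^k\sqrt q$ by induction. Hence $\chi_i(x)\mathbf 1\{\|W\|\le C_0\}$ has $L^q$ norm $O(\sqrt q)$. Apply Markov's inequality and optimize over $q$. ∎

The following deterministic lemma adapts the recovery argument of BTS.

**Lemma A4.** *Let $Q$ be $Q_2$ or $Q_3$, and let $\Gamma_1,\dots,\Gamma_K$ be mutually orthogonal projections of rank $1$ or $K$, respectively. Suppose that the rows of $V$ satisfy $V_i=\Gamma_{\tau_i}V_i$ and the bounds in C4, and that $\|\tilde V-V\|_F\to0$. Take any minimizer of $Q(\cdot;\tilde V)$, with fitted projections $\hat\Pi_k$. Then, after relabeling, $\|\hat\Pi_k-\Gamma_k\|\to0$ and each node is assigned to a nearest fitted subspace. For large $n$, every node with $\|\tilde V_i-V_i\|\le\|V_i\|/4$ is labeled correctly.*

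*Proof.* The minimum is at most $Q(\tau;\tilde V)=o(1)$. So the minimizer $t$ satisfies $\sum_i\|(I-\hat\Pi_{t_i})V_i\|^2=o(1)$. Let $\pi(k)$ be the most frequent label in $\mathcal G_k$. By C4,
$$\|\hat\Pi_{\pi(k)}-\Gamma_k\|_F^2=2\operatorname{tr}\{(I-\hat\Pi_{\pi(k)})\Gamma_k\}=o(1),$$
and so $\pi$ is a permutation. A node not assigned to a nearest subspace could be moved to lower the loss. A node as in the statement is within $(1/4+o(1))\|V_i\|$ of its own subspace, and at least $(3/4-o(1))\|V_i\|$ from every other. ∎

Under C2, let $V^0$ have rows $\tilde\theta_ie_{\tau_i}$, where $\tilde\theta_i=\theta_i/(\sum_{j\in\mathcal G_{\tau_i}}\theta_j^2)^{1/2}$. Its columns are an orthonormal basis of the range of $P^0$. The nonzero eigenvalues of $P^0$ have order $\delta$, and $\|P-P^0\|\le3\epsilon\delta$. By the Davis–Kahan theorem, w.h.p. there is an orthogonal $O$ with
$$\|\hat VO-V^0\|_F=O(\epsilon+\delta^{-1/2}).\tag{A3}$$

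Let $X$ be the $n\times K^2$ matrix with $X_{i,(k,\ell)}=\mathbf 1\{\tau_i=k\}\lambda_{i\ell}$. Then $P=XJX^\top$, where $J$ is the permutation matrix exchanging $(k,\ell)$ and $(\ell,k)$.

**Lemma A5.** *Under C1–C2, $|d_K|\asymp\delta$ and $|d_{K+1}|=O(\epsilon^2\delta)$. Under C1–C3, C4 holds, $|d_{K^2}|\asymp\epsilon^2\delta$, and $\sum_{i\in\mathcal S}\lambda_i\lambda_i^\top\succeq c\,\epsilon^2\delta I$ for every $\mathcal S$ as in C3.*

*Proof.* We have $P_{ij}=P^0_{ij}(1+\epsilon\xi_{i\tau_j})(1+\epsilon\xi_{j\tau_i})$. The rows of the matrix $(P^0_{ij}\xi_{i\tau_j})$ lie in the range of $V^0$. Write $P$ in blocks with respect to this range and its complement. Then $\sigma_{\min}(P_{11})\asymp\delta$, $\|P_{12}\|=O(\epsilon\delta)$ and $\|P_{22}\|=O(\epsilon^2\delta)$. Replacing $P_{22}$ by $P_{21}P_{11}^{-1}P_{12}$ changes $P$ by $O(\epsilon^2\delta)$ and leaves a matrix of rank $K$. With Weyl's inequality, this proves the first statement.

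Let $[K^{-1/2}\mathbf 1,E]$ be a $K\times K$ orthogonal matrix, and put $g_i=\theta_i\big(K^{1/2}+\epsilon K^{-1/2}\mathbf 1^\top\xi_i,\ E^\top\xi_i\big)$. Then $\|g_i\|\asymp1$. Also $\sum_{i\in\mathcal S}g_ig_i^\top\succeq cnI$: for directions near the first axis the first coordinate gives this, and for the other directions C3 does.

For $i\in\mathcal G_k$ we have $\lambda_i=T_kg_i$, where
$$T_k=\operatorname{diag}(\Omega_{k1}^{1/2},\dots,\Omega_{kK}^{1/2})\,[K^{-1/2}\mathbf 1,\ \epsilon E],\qquad\sigma_{\min}(T_k)\gtrsim\epsilon\sqrt\rho .$$
This gives the last claim, and also $|d_{K^2}|\ge\sigma_{\min}(X)^2\gtrsim\epsilon^2\delta$. Finally, up to a common rotation, $U_i$ is the vector $(\sum_{j\in\mathcal G_k}g_jg_j^\top)^{-1/2}g_i$ placed in the $k$th block. Hence C4 holds. ∎

## A2 Proof of Theorem 3.1

Let $v_1,\dots,v_m$ be the eigenvectors in the theorem, and let $\hat\mu_\alpha$ be their eigenvalues for $A/\sqrt\delta$. When $\|W\|\le C_0$, Weyl's inequality gives $|\hat\mu_\alpha|\le C$, and therefore
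$$Wv_\alpha+Uf_\alpha=\hat\mu_\alpha v_\alpha,\qquad f_\alpha=U^\top Pv_\alpha/\sqrt\delta,\qquad\|f_\alpha\|\le C.\tag{A4}$$

We will delete a small block of nodes and show that the eigenvectors on that block are governed by a set of low complexity, which is independent of the deleted rows. Those rows then act as fresh noise.

**Step 1: probabilistic estimates.** Fix an integer $L\ge2$ and rationals $h,\eta>0$ and $z_1,\dots,z_m$ with $|z_\alpha|\ge h+\eta$. Cut $[n]$ into $L$ deterministic blocks of size $(1+o(1))n/L$.

For a block $R$, a prime denotes restriction to $R^c$. Let $B=W_{RR^c}$, with rows $b_i$. These rows are independent of each other and of $W'=W_{R^cR^c}$. Let $\Pi$ be the spectral projection of $W'$ onto $\{|t|>h\}$. Let $G_\alpha$ be the function $\mathbf 1\{|t|\le h\}/(z_\alpha-t)$ applied to $W'$, so that $\|G_\alpha\|\le1/\eta$. For $i\in R$, define
$$\kappa_{i\alpha}=z_\alpha-\sum_{j\notin R}\sigma_{ij}^2(G_\alpha)_{jj},\qquad\beta_\alpha=\frac{\|G_\alpha\|}{\sqrt L}+\frac{\|G_\alpha\|_F}{\sqrt n},$$
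and the stacked vector
$$\psi_{i\alpha}=\sqrt n\,\big(\eta G_\alpha b_i,\ \Pi b_i,\ U'^\top G_\alpha b_i,\ U_i\big).$$
The following estimates hold w.h.p., with constants that do not depend on $L,h,\eta,z_\alpha$.

**(E1)** $\|BG_\alpha\|\le C\beta_\alpha$, and the off-diagonal part of $BG_\alpha B^\top$ has norm at most $C\beta_\alpha/\sqrt L$.

The first bound is Lemma A1, applied conditionally on $W'$. For the second, split $R$ into $R_1,R_2$ by fair coins. The off-diagonal part is four times the average over splits of the $R_1\times R_2$ submatrix $B_1G_\alpha B_2^\top$, padded with zeros.

For a fixed split, apply Lemma A1 conditionally on $M=G_\alpha B_2^\top$, which has rank at most $|R|$. With probability $1-o(1)$ it gives $\|B_1M\|\le3\|BG_\alpha\|/\sqrt L$. By Markov's inequality this fails for only an $o(1)$ fraction of the splits, w.h.p. Each of those contributes at most $C_0\|BG_\alpha\|$.

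**(E2)** $\sum_{i\in R}\{z_\alpha-(BG_\alpha B^\top)_{ii}-\kappa_{i\alpha}\}^2=o(n)$.

Given $W'$, each term in braces is centered with variance at most $C/(\eta^2\delta)$.

**(E3)** Fix a bounded Lipschitz $F:\mathbb R^{2m}\to\mathbb R$ and a constant $C_1$. Write $F_i(w)=F\big((\kappa_{i\alpha})_\alpha,(\psi_{i\alpha}^\top w_\alpha)_\alpha\big)$. Then
$$\sup_{\max_\alpha\|w_\alpha\|\le C_1}\Big|\sum_{i\in R\cap\mathcal S}\big\{F_i(w)-\mathbb E[F_i(w)\mid W']\big\}\Big|\le C_F\sum_\alpha\Big\{\frac nL\big(\eta^2\|G_\alpha\|_F^2+\operatorname{rank}\Pi\big)\Big\}^{1/2}+o(n).$$

To prove this, condition on $W'$ and symmetrize. The contraction inequality of Maurer (2016) states that, for 1-Lipschitz $H_i:\mathbb R^m\to\mathbb R$ and independent signs,
$$\mathbb E\sup_x\sum_i\varepsilon_iH_i(x_i)\le\sqrt2\,\mathbb E\sup_x\sum_{i,\alpha}\varepsilon_{i\alpha}x_{i\alpha}.$$
It bounds the expected supremum by $C_F\sum_\alpha(\sum_{i\in R}\mathbb E\|\psi_{i\alpha}\|^2)^{1/2}$. Moreover,
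$$\sum_{i\in R}\mathbb E\|\psi_{i\alpha}\|^2\le|R|\big(\eta^2\|G_\alpha\|_F^2+\operatorname{rank}\Pi+r/\eta^2\big)+nr .$$
The bounded differences inequality now gives (E3).

**Step 2: reduction to a deterministic sequence.** Let $F$ range over sines and cosines with rational frequencies, and let $b$ in Lemma A2 be rational. Together with (A1) and $\|W\|_F^2\ge cn$, we then have countably many statements, each holding w.h.p. A diagonal argument gives events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which each statement holds for all large $n$.

Take any subsequence of outcomes in $\mathcal E_n$, and let $I$ be uniform on $\mathcal S$. By the portmanteau theorem, it suffices to find a further subsequence along which $y_I$ converges in law to a vector $Y$ with full support. From now on the graphs are fixed, and we pass to subsequences freely.

We may assume that $\hat\mu_\alpha\to\mu_\alpha$ and that the spectral distribution of $W$ converges to some $\nu$. Put $\mu_*=\min_\alpha|\mu_\alpha|$. Since $P$ has rank at most $r$, at most $p+m+r$ eigenvalues of $W$ exceed $\min_\alpha|\hat\mu_\alpha|$ in magnitude. So $\nu$ is supported on $[-\mu_*,\mu_*]$, and $\operatorname{rank}\Pi=O(1)$ whenever $h>\mu_*$. Also $\mu_*>0$, because $\|W\|_F^2\ge cn$.

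**Step 3: there is little spectrum near $\pm\mu_*$.** Let $z>h>\mu_*$, and drop the index $\alpha$. On vectors of the form $(x,GB^\top x)$, the quadratic form of $z-W$ equals
$$x^\top(z-W_{RR}-BGB^\top)x .$$
The matrix in parentheses therefore has $O(1)$ negative eigenvalues. Its norm is bounded, so the negative parts of its diagonal entries sum to $O(1)$. By (E2), $\kappa_i\ge-o(1)$ for all but $o(n)$ indices.

Since $G\succeq0$, every $i\in R$ satisfies $c_0\operatorname{tr}G/n\le z-\kappa_i\le\operatorname{tr}G/n$. It follows that $\operatorname{tr}G/n\le z/c_0+o(1)$. Negative $z$ is symmetric, and we obtain
$$|\kappa_i|\le C|z|\ \text{ for all }i,\qquad\operatorname{sign}(z)\,\kappa_i\ge-o(1)\ \text{ for all but }o(n)\text{ indices}.\tag{A5}$$

Interlacing gives
$$\frac{\operatorname{tr}G}n=\int\frac{d\nu(t)}{z-t}+O\Big(\frac1{L\eta}\Big)+o(1).\tag{A6}$$
Let $L\to\infty$, and then let $z\to\pm\mu_*$. Monotone convergence shows that $\int(\mu_*-|t|)^{-1}d\nu<\infty$. By dominated convergence,
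$$\omega=\omega(\eta):=\eta\int(\mu_*+\eta-|t|)^{-2}\,d\nu(t)\to0\qquad\text{as }\eta\to0 .$$

For small rational $\eta$ we now fix the other parameters. Take $h\in(\mu_*,\mu_*+\eta)$ and $L=\lceil1/(\eta\sqrt\omega)\rceil$. Take $z_\alpha$ with the sign of $\mu_\alpha$ and with $|z_\alpha|-|\mu_\alpha|\in(2\eta,3\eta)$. The singular values of $W'$ are dominated by those of $W$. So for large $n$, in every block,
$$\|G_\alpha\|_F^2\le2n\omega/\eta,\qquad\beta_\alpha/\sqrt L\le C\sqrt\omega .\tag{A7}$$
The bounds in (E3), summed over the $L$ blocks, total at most $C_Fn\sqrt{L\eta\omega}+o(n)$. This is $O(n\omega^{1/4})+o(n)$.

**Step 4: the cavity equation.** Drop $\alpha$ again. The rows of (A4) in $R^c$ give
$$\tilde v:=v'-GB^\top v_R=(z-\hat\mu)Gv'+\Pi v'+GU'f .$$
The rows in $R$ then give
$$(\hat\mu-W_{RR}-BGB^\top)v_R=B\tilde v+U_Rf .\tag{A8}$$

Multiply (A8) by $\sqrt n$. By (A1), (E1), (E2) and (A7), the $i$th coordinate on the left is $\kappa_{i\alpha}y_{i\alpha}$ plus an error. The mean absolute value of this error over all nodes is $O(\eta+L^{-1/2}+\sqrt\omega)+o(1)$.

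The $i$th coordinate on the right is $\psi_i^\top w$, where $w=(\eta^{-1}(z-\hat\mu)v',\,v',\,f,\,f)$. The norm of $w$ is bounded independently of $\eta$, so (E3) applies. In averages of $F$, we may therefore replace $b_i$ by the corresponding row $b_i^*$ of an independent copy $W^*$ of $W$, keeping $\tilde v$ and $f$ fixed.

Put
$$Z_i=\sum_{j\ne i}W^*_{ij}y_j,\qquad\varphi_i=\sqrt n\,\big((Uf_\alpha)_i\big)_\alpha .$$
For $i\in R$, the mean square of $\sqrt n\,b_i^{*\top}\tilde v_\alpha-Z_{i\alpha}$ is at most $(C\beta_\alpha^2+1)\|(v_\alpha)_R\|^2$. By (A7), its average over all nodes is $O(\omega+1/L)$. Regard $\kappa_i$ as a diagonal $m\times m$ matrix. For each $F$ we have shown that
$$\lim_{\eta\to0}\limsup_n\big|\mathbb EF(\kappa_I,\kappa_Iy_I)-\mathbb EF(\kappa_I,Z_I+\varphi_I)\big|=0,\tag{A9}$$
where the expectations are over $I$ and $W^*$ only.

**Step 5: a Gaussian component.** Let $\mathcal F=\{j:\|y_j\|\le\log^2n\}$. We may assume that $c_0n^{-1}\sum_{j\in\mathcal F}y_jy_j^\top\to\Xi$.

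The terms of $Z_i$ with $j\in\mathcal F$ are independent of the other terms and are uniformly $o(1)$. The covariance of their sum lies between $\Xi-o(1)$ and the identity. By the Lindeberg theorem, this sum is asymptotically Gaussian, uniformly in $i$. So, up to $o(1)$ in bounded Lipschitz distance, $Z_i+\varphi_i$ has the law of $\zeta_i+\Xi^{1/2}g$. Here $g$ is standard normal and independent of $\zeta_i$, and $\mathbb E\|\zeta_I\|^2=O(1)$.

Let $\eta=\eta_n\to0$ slowly. By (A5), the variables $(\kappa_I,y_I,\zeta_I)$ are tight. By (A9), a limit $(\kappa,Y,\zeta)$ satisfies
$$(\kappa,\kappa Y)\overset d=(\kappa,\ \zeta+\Xi^{1/2}g),\qquad g\text{ independent of }(\kappa,\zeta).\tag{A10}$$

Moreover, $\mu_\alpha\kappa_\alpha\ge0$ almost surely, by (A5). If $\mu_\alpha>\mu_{\alpha'}$ have the same sign, then $G_\alpha\preceq G_{\alpha'}$ for small $\eta$. In that case $\kappa_\alpha-\kappa_{\alpha'}\ge\mu_\alpha-\mu_{\alpha'}>0$.

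**Step 6: $\Xi$ is nonsingular.** First let $a\in\mathbb R^m$ be a unit vector supported on indices that share one value $\mu_\alpha=\mu$. We claim that $a^\top\Xi a>0$.

Put $v=\sum_\alpha a_\alpha v_\alpha$ and $f=\sum_\alpha a_\alpha f_\alpha$, so that $\|Wv+Uf-\mu v\|\to0$. With the thresholds of Lemma A2, let $M_j$ be the limit of the sum of $v_l^2$ over the coordinates with $|v_l|\le\delta^{j/4}(\log n)/\sqrt n$.

Suppose that $a^\top\Xi a=0$. The coordinates in $\mathcal F$ then carry mass $o(1)$. There are at most $mn/\log^4n$ other coordinates, so $M_0=0$. Since $\delta\ge n^c$, we have $M_j=1$ for some fixed $j$.

Choose $j$ with $M_j=0<M_{j+1}$. Let $S$ be the set of coordinates above the $j$th threshold, and put $x=v\mathbf 1_S$. Then $\|x-v\|\to0$, and hence $\|(Wx+Uf)_{S^c}\|\to0$. This contradicts Lemma A2 with $b<M_{j+1}$, which proves the claim.

In particular $\Xi_{\alpha\alpha}>0$. By (A10), $\kappa_\alpha Y_\alpha$ has no atom at zero, so $\kappa$ is almost surely invertible. The sign and monotonicity properties in Step 5 then show that $\kappa_\alpha=\kappa_{\alpha'}$ only if $\mu_\alpha=\mu_{\alpha'}$.

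Now let $a\in\ker\Xi$. The definition of $\Xi$ gives $a^\top Y=0$ almost surely. So $a^\top\kappa^{-1}(\zeta+\Xi^{1/2}g)=0$ almost surely, which forces $\Xi\kappa^{-1}a=0$. Thus $\ker\Xi$ is invariant under almost every value of $\kappa^{-1}$.

If the kernel were nonzero, it would contain an eigenvector of such a diagonal matrix. That eigenvector would be supported on indices with a common $\mu_\alpha$, contrary to the claim. Therefore $\Xi\succ0$, and $Y\overset d=\kappa^{-1}(\zeta+\Xi^{1/2}g)$ has full support. ∎

## A3 Proof of Theorem 3.2

By Lemma A5, Theorem 3.1 applies with $p=K$, $m=K^2-K$ and $\mathcal S=\mathcal G_k$. As in Step 2, there are events of probability tending to one on which (A3) holds, and on which the conclusion of Theorem 3.1 holds eventually for every $k$ and every rational ball.

Suppose that the theorem is false. Along a subsequence of outcomes in these events, there are then labelings $t$ with $\mathrm{err}(t)\to0$ and $Q_3(t)-\min Q_3\to0$. Relabel so that $t_i=\tau_i$ for all but $o(n)$ nodes.

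By (A3), we may replace the rows of $\hat U$ by $x_i=(\tilde\theta_ie_{\tau_i},\,y_i/\sqrt n)$. This changes $Q_3$ by $o(1)$, uniformly over labelings. Along a subsequence, the matrices $\sum_{t_i=k}x_ix_i^\top$ converge to positive semidefinite limits that sum to the identity. The $k$th limit has $(k,k)$ entry one. It must therefore have the form $e_ke_k^\top\oplus\Sigma_k$, where $\sum_k\Sigma_k=I_m$.

Let $N_k$ be the projection onto a leading $(K-1)$-dimensional eigenspace of $\Sigma_k$. We can choose the $N_k$ so that they are not all equal. Otherwise every $\Sigma_k$ would have a strict gap after its $(K-1)$th eigenvalue, with a common leading eigenspace. A unit vector $u$ in that space and a unit vector $u'$ orthogonal to it would then give
$$1=\sum_ku^\top\Sigma_ku>\sum_ku'^\top\Sigma_ku'=1 .$$

The projection $\Pi_k=e_ke_k^\top\oplus N_k$ is optimal for the $k$th limit, so
$$Q_3(t)=\sum_i\|(I-\Pi_{t_i})x_i\|^2+o(1).$$
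Choose $k,\ell$ with $N_k\ne N_\ell$. The difference $N_\ell-N_k$ is nonzero and has trace zero, so it has a positive eigenvalue. Since $n\tilde\theta_i^2\le C$, there is a rational ball $\mathcal O$ on which $y^\top(N_\ell-N_k)y\ge C+1$.

Move to cluster $\ell$ every node with $t_i=\tau_i=k$ and $y_i\in\mathcal O$. There are at least $(c_{\mathcal O}-o(1))n$ such nodes, and each move lowers the displayed sum by at least $1/n$. Hence $\min Q_3\le Q_3(t)-c_{\mathcal O}+o(1)$, a contradiction. ∎

## A4 Proof of Theorem 3.3

**The noise coordinates are standard Gaussian.** We use the notation of Section A2, with $p=K$ and $m=K(K-1)$. The further high-probability statements below are added to the events $\mathcal E_n$.

Here $n\sigma_{ij}^2\to\sigma^2:=3/16$ uniformly. So $\nu$ is the semicircle law on $[-2\sigma,2\sigma]$. By (A2) and comparison with the Gaussian orthogonal ensemble, $\|W\|\le2\sigma+o(1)$. Since $|d_{K+1}|=o(\sqrt n)$, each $\mu_\alpha$ equals $\pm2\sigma$. As $\int(2\sigma-t)^{-1}d\nu=1/\sigma$, (A6) gives $\kappa_\alpha=\pm\sigma$.

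Next we show that $\|v_\alpha\|_\infty\to0$. The vector $Pv_\alpha/\sqrt n$ is bounded, and each eigenvalue of $P/\sqrt n$ tends to zero or to infinity in magnitude. Therefore $v_\alpha^\top Pv_\alpha/\sqrt n\to0$, and $v_\alpha^\top Wv_\alpha\to\mu_\alpha$.

Suppose that $\mu_\alpha=2\sigma$, the other case being symmetric, and put $z=2\sigma+\eta$. Minimizing the quadratic form over all coordinates except the $j$th gives
$$\eta+o(1)=v_\alpha^\top(z-W)v_\alpha\ge v_{\alpha j}^2\big\{z-W_{jj}-w_j^\top(z-W^{(j)})^{-1}w_j\big\},$$
where $w_j$ is column $j$ of $W$ without its diagonal entry. By the Hanson–Wright inequality, the last quadratic form converges, uniformly in $j$, to $\sigma^2\int(z-t)^{-1}d\nu\le\sigma$. So $\max_jv_{\alpha j}^2\le\eta/\sigma+o(1)$ for every rational $\eta>0$.

The Lindeberg theorem now shows that $Z_i$ is asymptotically $N(0,\sigma^2I_m)$. The vector $Uf_\alpha=Pv_\alpha/\sqrt n$ is within $o(1)$ of the leading $K$-dimensional eigenspace of $P$, and hence of the range of $V^0$. So $\varphi_I$ has a constant limit on each community.

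By (A9), the limit $Y$ on each community is normal with covariance $I_m$. Since $n^{-1}\sum_i\|y_i\|^2=m$, Fatou's lemma forces all the means to vanish. Thus $Y\sim N(0,I_m)$ on each community, and second moments converge.

**Comparison of losses.** Divide the scaled embedding by $(2\sigma\sqrt n)^\gamma$. Its last $m$ columns have rows $y_i/\sqrt n$, up to $o(1)$ in Frobenius norm. By (A3), its first $K$ columns are within $O(n^{1/4}(\epsilon+n^{-1/2}))=o(1)$ of a matrix whose rows are constant on communities. Below, $o_K(1)$ denotes a quantity that vanishes as $K\to\infty$.

We first construct a good labeling. Choose $K-1$ disjoint groups of $K-1$ coordinates of $y$. Give each node of $\mathcal G_1$ the index of the group on which its vector $y_i$ is longest, and give every other node the label $K$.

For each of the first $K-1$ clusters, a rank-$K$ fit reproduces the constant part and one group of coordinates. For the last cluster, it reproduces the constant parts. The limiting loss is therefore at most
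$$m-(1-1/K)\,\mathbb E\max_{k<K}X_k\le m-K-(2-o_K(1))\sqrt{K\log K},\tag{A11}$$
where the $X_k$ are independent $\chi^2_{K-1}$ variables. The inequality follows from Cramér's moderate deviation theorem.

Now take any minimizer $t$. Deleting the first $K$ columns can only lower its loss. Along a subsequence, the limiting loss is thus at least $m-\mathbb E\|\Pi_TY\|^2$. Here $(T,Y)$ is the limit of $(t_i,y_i)$ at a uniformly chosen node, and the $\Pi_k$ are deterministic rank-$K$ projections.

Let $p_k=\mathbb P(T=k)$ and $H=-\sum_kp_k\log p_k$. Jensen's inequality on each event $\{T=k\}$ gives, for $0<u<1/2$,
$$u\,\mathbb E\|\Pi_TY\|^2\le H-\tfrac K2\log(1-2u).$$
Taking $u=\sqrt{(\log K)/K}$, we obtain
$$\mathbb E\|\Pi_TY\|^2\le K+\big(H/\log K+1+o_K(1)\big)\sqrt{K\log K}.$$
Comparison with (A11) yields $H\ge(1-o_K(1))\log K$.

On the other hand, $H\le\log2+(1-\max_kp_k)\log K$. So $\max_kp_k=o_K(1)$. The limiting fraction of correctly labeled nodes is at most $\max_kp_k+1/K$, which is less than $e$ for large $K$. ∎

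## A5 Proof of Theorem 3.4

**Expansion of the rows.** We use a Neumann series, as in Eldridge, Belkin and Wang (2018) and Cape, Tang and Priebe (2019). Work on the event $\|W\|\le C_0$. Put $\bar D=D/\sqrt\delta$ and $\tilde D=\operatorname{diag}(\hat d_1,\dots,\hat d_{K^2})/\sqrt\delta$, so that $\|\tilde D^{-1}\|\le2/s$. The eigenvector equation is
$$\hat U=UM+W\hat U\tilde D^{-1},\qquad M=\bar DU^\top\hat U\tilde D^{-1}.$$
Hence $\|\hat U-UM\|_F=O(1/s)$. It follows that $U^\top\hat U=M+O(1/s)$ and that $M$ is within $O(1/s)$ of an orthogonal matrix $O$. Also
$$M\tilde D^{-1}=U^\top\hat U\tilde D^{-1}+O(s^{-2})=\bar D^{-1}M+O(s^{-2}).$$
Iterating the eigenvector equation gives $\hat U=\sum_{k\ge0}W^kUM\tilde D^{-k}$.

Let $u_i$ and $\hat u_i$ be the rows of $\sqrt n\,U$ and $\sqrt n\,\hat UO^\top$. Let $\chi_i$ be the sum of $\chi_i(x)$ over the columns $x$ of $\sqrt n\,U$. By C4, it has the tail bound of Lemma A3. We obtain
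$$\hat u_i=u_i+\bar D^{-1}\zeta_i+O(s^{-1}+\chi_is^{-2}),\qquad\zeta_i=\sum_jW_{ij}u_j,\qquad\|\zeta_i\|\le C\chi_i .\tag{A12}$$
Lemma A4 applies with $V=U$ and $\tilde V=\hat UO^\top$, and we use its relabeling.

**Part (a).** By (A12) and Lemma A4, a node can be mislabeled only if $\chi_i\ge cs$. By Lemma A3, the expected fraction of such nodes is at most $C\exp\{-c\min(s^2,\log^2n)\}$. Markov's inequality proves (a) when $s\le\log n$. When $s>\log n$, it shows that w.h.p. there are no such nodes.

**Part (b).** Let $w$ be the last coordinate vector of $\mathbb R^{K^2}$, so that $\|\bar Dw\|=s$. Choose $k\ne\ell$ with $\|\Gamma_kw\|$ smallest and $\|\Gamma_\ell w\|$ largest. For $i\in\mathcal G_k$, define
$$q_i(t)=\|\Gamma_k(u_i+tw)\|^2-\|\Gamma_\ell(u_i+tw)\|^2=\|u_i\|^2+2t\,w^\top u_i-t^2\big(\|\Gamma_\ell w\|^2-\|\Gamma_kw\|^2\big).$$

The last bracket is nonnegative, and it is at least $1/(2K)$ if $\|\Gamma_kw\|^2\le1/(2K)$. Otherwise $\sum_{i\in\mathcal G_k}(w^\top u_i)^2\ge n/(2K)$, so $|w^\top u_i|\ge c$ on a set of linear size. In both cases there are a deterministic set $T\subseteq\mathcal G_k$ with $|T|\asymp n$ and numbers $|t_i|\le C$ such that $q_i(t_i)\le-1$ on $T$. Shrink $T$ by a constant factor so that $n^{-1}\sum_{j\notin T}u_ju_j^\top\succeq I/2$.

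For $i\in T$, write $\zeta_i=\zeta_i^{\rm in}+\zeta_i^{\rm out}$, according to whether $j\in T$. The vectors $\zeta_i^{\rm out}$ are independent of each other and of $W_{TT}$. We claim that
$$\mathbb P\big(\|\zeta_i^{\rm out}-t_i\bar Dw\|\le2K\big)\ge e^{-Cs^2}.\tag{A13}$$

To see this, solve $n^{-1}\sum_{j\notin T}u_ju_j^\top b=t_i\bar Dw$, which gives $\|b\|=O(s)$. For $j\notin T$, change $P_{ij}$ by $\sqrt\delta\,u_j^\top b/n$, which is $o(\rho)$. Under the new law, $\zeta_i^{\rm out}$ has mean $t_i\bar Dw$ and total variance at most $K^2$. The event in (A13) then has probability at least $3/4$.

The Kullback–Leibler divergence of the new law from the old is at most
$$C\rho^{-1}\sum_j\delta(u_j^\top b)^2/n^2=O(s^2).$$
It is also at least $\frac34\log(1/\pi)-\log2$, where $\pi$ is the probability in (A13). This proves the claim.

When $\|W_{TT}\|\le C_0$, we have $\sum_{i\in T}\|\zeta_i^{\rm in}\|^2=O(n)$. So $\|\zeta_i^{\rm in}\|\le C$ for at least half of $T$. If $c_3$ is small, then $ne^{-Cs^2}\to\infty$. By Chebyshev's inequality, w.h.p. at least $cne^{-Cs^2}$ nodes in this half satisfy the event in (A13).

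By Lemma A3, the expected number of nodes with $\chi_i>s^{3/2}$ is at most $Cne^{-cs^3}$. This is negligible in comparison, so we discard them. For the remaining nodes, (A12) gives $\hat u_i=u_i+t_iw+o(1)$. By Lemma A4, they are strictly closer to the $\ell$th fitted subspace than to the $k$th, and so they are mislabeled.

Finally, by the proof of (a), the relabeling in Lemma A4 has error $o(1)$. All communities have linear size by C4, so this relabeling is the one that attains $\mathrm{err}(\hat\tau)$. ∎

## A6 Proof of Theorem 3.5

**Part (a).** Let $v$ be a column of $\hat V$ with eigenvalue $\hat d$, so that $|\hat d|\asymp\delta$. Then
$$v=\sum_{k\ge0}(\sqrt\delta/\hat d)^k\,W^kPv/\hat d .$$
The vector $Pv/\hat d=XJX^\top v/\hat d$ is a combination, with bounded coefficients, of the columns of $X/\sqrt\delta$. These columns are deterministic, with entries $O(n^{-1/2})$. By Lemma A3, w.h.p. the terms with $k\ge1$ contribute $O((\log n)/\sqrt{n\delta})$ to every entry.

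Replacing $P$ by $P^0$ in the first term changes each entry by $O(\epsilon/\sqrt n)$. So, for some matrix $M$, every row of $\hat V-V^0M$ is $o(n^{-1/2})$. Both $\hat V$ and $V^0$ have orthonormal columns, so $M$ is within $o(1)$ of an orthogonal matrix. Lemma A4, with $V=V^0$ and $\Gamma_k=e_ke_k^\top$, gives exact recovery.

**Part (b).** Let $V$ and $D_K$ contain the leading $K$ eigenvectors and eigenvalues of $P$. Up to rotations, $\|\hat V-V\|_F=O(\delta^{-1/2})$ w.h.p., and $\|V-V^0\|_F=O(\epsilon)$.

The identity $V=PVD_K^{-1}$ gives $V_i=M\lambda_i$ for $i\in\mathcal G_1$, where the $\ell$th column of $D_KM$ is $\sum_{j\in\mathcal G_\ell}\lambda_{j1}V_j$. Up to errors $O(\epsilon\sqrt\delta)$, these columns are orthogonal and have length of order $\sqrt\delta$. Hence $\sigma_{\min}(M)\asymp\delta^{-1/2}$.

Every labeling puts at least $n_1/K$ nodes of $\mathcal G_1$ in a single cluster. By Lemma A5, their rows satisfy $\sum V_iV_i^\top\succeq c\epsilon^2I_K$. So $Q_2(t;V)\ge c\epsilon^2$ for every $t$. Since $\epsilon\gg\delta^{-1/2}$, the Lipschitz property gives
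$$\min Q_1\ge\min Q_2\ge c'\epsilon^2\quad\text{w.h.p.}$$
This proves the first assertion.

For the bootstrap, it suffices to show that w.h.p. each fitted null model has entries $O(\rho)$ and $K$ eigenvalues of order $\delta$. The eigenvectors of such a model have zero null loss at the fitted labels. By the Lei–Rinaldo bound and the Davis–Kahan theorem, a bootstrap replicate then has minimum loss $O(1/\delta)$ with conditional probability tending to one. Both $p$-values therefore tend to zero in probability.

For the DCBM fit, the labels are exact by (a). The fitting formula reproduces $P^0$ when applied to $P^0$, and the degrees and block sums concentrate. Thus $\hat P_{ij}=(1+o(1))P^0_{ij}$ uniformly, as required.

For the SBM fit, let the columns of $Z$ be the normalized cluster indicators of the minimizer $t$ of $Q_1$. The left side of (1) equals $Q_1(\tau;V^0)$. By (A3),
$$K-\|Z^\top V^0\|_F^2=Q_1(t;V^0)\le1-c/2 .$$
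The singular values of $Z^\top V^0$ are at most one, so $\sigma_{\min}^2(Z^\top V^0)\ge c/2$. Since the rows of $V^0$ are $O(n^{-1/2})$, every cluster has linear size. Moreover, all singular values of $Z^\top AZ=Z^\top P^0Z+o(\delta)$ have order $\delta$. The fit $ZZ^\top AZZ^\top$ therefore has the required properties.

**Part (c).** By Lemma A5, C4 holds and $s\asymp\epsilon^2\sqrt\delta$. Suppose that $\epsilon^2\le c_4\sqrt{(\log n)/\delta}$ with $c_4$ small. Every subsequence has a further subsequence on which either $s$ is bounded, or $s\to\infty$ with $s^2\le c_3\log n$. Theorem 3.2 applies in the first case, and Theorem 3.4(b) in the second. So w.h.p. no minimizer of $Q_3$ is exact, and any unified procedure that selects the PABM returns a wrong partition.

If $\epsilon^2\ge C_4\sqrt{(\log n)/\delta}$ with $C_4$ large, then part (b) gives correct selection and Theorem 3.4(a) gives exact recovery. ∎
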